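\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Strong Duality Theorem for Degenerate Continuous-Time Linear
Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong duality theorems of Levinson and Wu for the constraints
$B(t)z(t)\leq c(t)+\int_0^tK(t,s)z(s)ds$ require the nonzero entries of $B$ to
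stay above a positive constant. We remove this requirement by admitting dual
variables with values in $[0,\infty]$. The coefficients are only assumed to be
measurable, with $c\geq 0$ and $K\geq 0$, and the horizon may be infinite.
We prove that the dual value is attained whenever it is finite, and we give a
necessary and sufficient condition on $(B,K)$ for strong duality to hold in
every problem formed from $(B,K)$ or its restrictions. For bounded nonnegative
$B$ and kernels with column sums at most $\nu$, the exact condition is a
uniqueness property of one scalar integral inequality. It holds if, for small
$\epsilon$, the times at which $B$ has an entry in $(0,\epsilon)$ have measure
at most $\theta\epsilon/\nu$ with $\theta<1$. Strong duality can fail when
$\theta=1$.
\end{abstract}

\section{Introduction}

Wu \cite[Theorem 5.1]{wu} proved the strong duality theorem for the problem of
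maximizing $\int_0^Ta^{\top}(t)z(t)dt$ subject to
\[B(t)z(t)\leq c(t)+\int_0^tK(t,s)z(s)ds\quad\mbox{and}\quad z(t)\geq 0.\]
In that theorem the coefficients are bounded and piecewise continuous,
$c\geq 0$, $K\geq 0$, the column sums of $B$ are positive, and there is a
constant $\sigma>0$ such that
\begin{equation}\label{gap}
B_{ij}(t)\neq 0\mbox{ implies }B_{ij}(t)\geq\sigma .
\end{equation}
Condition (\ref{gap}) goes back to Levinson \cite{lev}. It excludes a matrix as
simple as $B(t)=(1,t)^{\top}$. For $B\geq 0$, however, it cannot be weakened as
long as bounded dual solutions are required for all bounded measurable data
(Remark~\ref{forced}). In this paper the dual variable may be any measurable
function with values in $[0,\infty]^p$, and we determine when strong duality
holds for this extended dual problem. We keep only measurability and the signs
of $c$ and $K$. The matrix $B$ may degenerate and change sign, the coefficients
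may be unbounded, and $T$ may be infinite. There are three main results.
\begin{itemize}
\item With no further hypothesis, the dual value equals the supremum of the
primal objective over the plans that can be built in finitely many stages, and
it is attained when finite (Theorem~\ref{attain}).
\item Strong duality holds for all $a$, all $c\geq 0$ and all restrictions of
$(B,K)$ if and only if $(B,K)$ has no self-sustaining plan in the sense of
Definition~\ref{selfdef} (Theorem~\ref{main}).
\item In the bounded setting of \cite{wu}, let $B\geq 0$ and let $\beta(t)$ be
the smallest positive entry of $B(t)$. Strong duality holds for all $a$, all
$c\geq 0$ and all $K\geq 0$ with column sums at most $\nu$ if and only if
$u=0$ is the only bounded nonnegative solution of
$\beta(t)u(t)\leq\nu\int_0^tu(s)ds$ (Theorem~\ref{scalar}).
\end{itemize}
Wu's theorem, with its bounded solutions, follows as Corollary~\ref{wucor}.
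The results also cover problems with polynomial coefficients that have no
integrable dual optimal solution (Example~\ref{ex1}).

The subject began with the bottleneck problems of Bellman \cite{bel} and the
duality theorems of Tyndall \cite{tyn} and Levinson \cite{lev}. Grinold
\cite{gri69,gri70} and Schechter \cite{sch} treated more general coefficients
under algebraic and uniform boundedness conditions. Their work allows other
sign patterns and is not contained in ours. For nonnegative $B$, the limitation
in Remark~\ref{forced} applies to any theory with bounded dual solutions.
Reiland \cite{rei} used a constraint qualification, and Shapiro \cite{sha}
used conjugate duality. Tr\"oltzsch \cite{tro} extended Grinold's maximum
principle to cases where the known theorems give no dual solution in a reflexive
Lebesgue space. Shindin and Weiss \cite{shi} proved strong duality with
measure-valued solutions for a class of problems with a constant matrix.
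For nonlinear problems with pointwise constraints, Moreira, do Monte and de
Oliveira \cite{mor} found the weakest constraint qualification under which
asymptotic optimality conditions yield bounded multipliers. The condition
obtained here places no bound on the multipliers.

Several ideas in the proofs come from elsewhere. Working in the space generated
by the slacks is in the spirit of facial reduction \cite{bor}. Discarding the
singular part \cite{yos} of a price functional is a device of Bewley
\cite{bew} and of Rockafellar and Wets \cite{roc}. Theorem~\ref{attain} is
analogous to the description of the value in positive dynamic programming as
a least supersolution \cite{bla}, and to the identification of the dual
transport value with a modified primal value \cite{bei}. Self-sustaining plans
play a role like that of phantom measures in Markov decision processes
\cite{duf}. The scalar threshold is related to Nagumo's uniqueness theorem
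\cite{nag}.

Section 2 states the problems and proves weak duality for constructible plans.
Section 3 constructs a dual optimal solution. Section 4 introduces
self-sustaining plans and shows that weak duality holds for all feasible plans
in their absence. Section 5 contains the strong duality theorem, its
consequences and examples.

\section{Formulation}

Let $0<T\leq\infty$, and let $\mu$ be Lebesgue measure on $[0,T)$. All sets and
functions are measurable. Functions that agree a.e.\ are identified, and
relations between functions are understood a.e. Inequalities between vectors,
and the symbols $x^+$, $x^-$ and $|x|$, are taken componentwise. We write
$\|x\|=\sum_j|x_j|$, denote the unit vectors by ${\bf e}_j$, and put
$\ip{f}{g}=\int_0^Tf^{\top}(t)g(t)dt$. We use the convention $0\cdot\infty=0$.
The standing assumptions are the following:
\begin{itemize}
\item $a(t)\in\R^q$, and $B(t)$ is a real $p\times q$ matrix;
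\item $c(t)\in\R^p_+$, and $K(t,s)$ is a nonnegative real $p\times q$ matrix
for $0\leq s\leq t<T$.
\end{itemize}
For functions $z$ and $w$ with values in $[0,\infty]^q$ and $[0,\infty]^p$, set
\[(\cK z)(t)=\int_0^tK(t,s)z(s)ds,\qquad
(\cK^*w)(t)=\int_t^TK^{\top}(s,t)w(s)ds.\]
Tonelli's theorem gives
\begin{equation}\label{tonelli}
\ip{w}{\cK z}=\ip{\cK^*w}{z}\in[0,\infty].
\end{equation}

We fix a class $\cZ$ of functions $z:[0,T)\to\R^q_+$, called \emph{plans},
with three properties:
\begin{itemize}
\item $\cZ+\cZ\subseteq\cZ$, and $0\leq y\leq z\in\cZ$ implies $y\in\cZ$;
\item $\cK z$ is finite a.e.\ for every $z\in\cZ$;
\item some $z^{\circ}\in\cZ$ has all its components positive a.e.
\end{itemize}
The class $\cZ_a=\{z\in\cZ:\ip{|a|}{z}<\infty\}$ has the same properties,
because $z^{\circ}_j$ may be replaced by
$\min\{z_j^{\circ},e^{-t}/(1+|a_j|)\}$. Both classes are convex cones.
The \emph{slack} of a plan is
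\[S(z)=c+\cK z-Bz,\]
which depends affinely on $z$. The primal problem is
\[(\mbox{CLP})\qquad\max\ \ip{a}{z}\quad\mbox{subject to}\quad
S(z)\geq 0,\quad z\in\cZ_a.\]
Its value is denoted by $V$. Since $z=0$ is feasible, $V\in[0,\infty]$.

By the \emph{bounded case} we mean that $T<\infty$, that $a,c,B,K$ are
essentially bounded, and that $\cZ$ is the nonnegative cone of
$L^{\infty}_q[0,T]$. Then (CLP) is the primal problem of \cite{wu}, whose dual
there is
\[(\mbox{DCLP})\qquad\min\ \ip{c}{w}\quad\mbox{subject to}\quad
B^{\top}w\geq a+\cK^*w,\quad 0\leq w\in L^{\infty}_p[0,T].\]

\begin{Rem}\label{forced}
Consider the bounded case with $B\geq 0$ and $K=0$, and fix $i$ and $j$. Take
$a=1_{\{B_{ij}>0\}}{\bf e}_j$, $c_i=0$ and $c_k=1$ for $k\neq i$. Then $V=0$.
A dual feasible $w$ with $\ip{c}{w}=0$ has $w_k=0$ for $k\neq i$, and hence
$w_i\geq 1/B_{ij}$ on $\{B_{ij}>0\}$. Thus, if (DCLP) attains the value $V$ for
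all bounded $a$ and $c\geq 0$, then (\ref{gap}) holds for some $\sigma>0$.
\end{Rem}

We therefore enlarge the dual problem. For $I\subseteq\{1,\dots,p\}$ and
$J\subseteq\{1,\dots,q\}$, let
\[C(t;I,J)=\{x\in\R^q_+:x_j=0\mbox{ for }j\notin J,\
(B(t)x)_i\leq 0\mbox{ for }i\in I\}.\]
For $w:[0,T)\to[0,\infty]^p$, let $C_w(t)$ be this cone with
$I=\{i:w_i(t)=\infty\}$ and $J=\{1,\dots,q\}$. If rows are read as resources
and columns as activities, $C_w(t)$ consists of the activity vectors with no
net consumption of an infinitely expensive resource. The extended dual problem
(EDCLP) is to minimize $\ip{c}{w}$ over all $w:[0,T)\to[0,\infty]^p$ such that,
for a.e.\ $t$,
\begin{equation}\label{dual}
\sum_{i=1}^pw_i(t)(B(t)x)_i\geq\sum_{j=1}^qx_j\bigl[a_j(t)+(\cK^*w)_j(t)\bigr]
\quad\mbox{for all }x\in C_w(t).
\end{equation}
Its value is denoted by $V^*$, with $\inf\emptyset=\infty$. The left side of
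(\ref{dual}) lies in $[-\infty,\infty)$ and the right side in
$(-\infty,\infty]$. So whenever the inequality holds for some $x\in C_w(t)$,
every term in it is finite. It follows that the vectors $x\in C_w(t)$
satisfying it form a convex cone.

\begin{Rem}\label{usual}
If $w(t)$ is finite, or if $B(t)\geq 0$, then (\ref{dual}) is the usual
constraint
\[B^{\top}(t)w(t)\geq a(t)+(\cK^*w)(t).\]
Indeed, in both cases $C_w(t)$ is generated by those ${\bf e}_j$ for which
$(B^{\top}w)_j(t)<\infty$, and the usual constraint is automatic for the other
$j$. In particular, in the bounded case, the feasible solutions of (DCLP) are
exactly the bounded feasible solutions of (EDCLP).
\end{Rem}

The classical proof of weak duality cancels the two sides of (\ref{tonelli}).
They may now be infinite, even at optimal solutions (Example~\ref{ex3}).
We argue instead by adding one increment at a time.

\begin{Def}
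A plan $z\in\cZ_a$ is \emph{constructible} if there is a finite chain
$0=z^0\leq z^1\leq\dots\leq z^n=z$ with $Bz^{k+1}\leq c+\cK z^k$ for
$0\leq k<n$. We denote the set of constructible plans by $\cG$ and put
$V_0=\sup_{z\in\cG}\ip{a}{z}$.
\end{Def}

Equivalently, $\cG$ is the smallest set that contains $0$ and contains $y+h$
whenever $y\in\cG$, $h\in\cZ_a$ and $Bh\leq S(y)$. The identity
\begin{equation}\label{step}
S(y+h)=\bigl(S(y)-Bh\bigr)+\cK h
\end{equation}
shows that constructible plans are feasible, so $0\leq V_0\leq V$. The set
$\cG$ is convex: two chains can be given the same length by inserting initial
zeros, and can then be combined termwise.

\begin{Thm}[Weak Duality Theorem]\label{weak}
Let $w$ be feasible for {\em (EDCLP)} with $\ip{c}{w}<\infty$. Let $y$ be a
feasible plan satisfying
\begin{equation}\label{budget}
\ip{a}{y}+\ip{w}{S(y)}\leq\ip{c}{w}.
\end{equation}
If $h\in\cZ_a$ and $Bh\leq S(y)$, then $y+h$ is feasible and also satisfies
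$(\ref{budget})$. Consequently, every constructible plan satisfies
$(\ref{budget})$, and $V_0\leq V^*$.
\end{Thm}
\begin{proof}
Feasibility follows from (\ref{step}). By (\ref{budget}), $\ip{w}{S(y)}$ is
finite, so $S_i(y)=0$ a.e.\ on $\{w_i=\infty\}$. Hence $h(t)\in C_w(t)$ a.e.
We apply (\ref{dual}) with $x=h(t)$. All its terms are finite, and we obtain
\[w^{\top}\bigl(S(y)-Bh\bigr)+h^{\top}\cK^*w\leq w^{\top}S(y)-a^{\top}h.\]
The two terms on the left are nonnegative and the two on the right are
integrable. Integrating and using (\ref{tonelli}) and (\ref{step}) gives
\[\ip{w}{S(y+h)}\leq\ip{w}{S(y)}-\ip{a}{h},\]
so $y+h$ satisfies (\ref{budget}). The last assertion follows by induction,
since $y=0$ satisfies (\ref{budget}).
\end{proof}

\section{Dual Attainment}

The aim of this section is to show that $V^*=V_0$ and that this value is
attained when finite. We begin with two measure-theoretic lemmas.

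\begin{Lem}\label{gen}
Let the index sets $I(t)$ and $J(t)$ depend measurably on $t$. There are
finitely many measurable functions $x^1,\dots,x^N$ such that
$x^1(t),\dots,x^N(t)$ generate the cone $C(t;I(t),J(t))$ for every $t$.
\end{Lem}
\begin{proof}
Unless it is $\{0\}$, the cone is generated by the vertices of its intersection
with the hyperplane $\sum_jx_j=1$. Each vertex is the unique solution of a
system of $q$ equations chosen from $x_j=0$, $(B(t)x)_i=0$ and $\sum_jx_j=1$.
Number all such choices by $l=1,\dots,N$. Let $x^l(t)$ be the solution of the
$l$th system if that system is nonsingular and its solution lies in the cone,
and let $x^l(t)=0$ otherwise. Cramer's rule shows that $x^l$ is measurable.
\end{proof}

A vector space $\cF$ of $\R^p$-valued functions is an \emph{ideal} if
$f\in\cF$ and $|g|\leq|f|$ imply $g\in\cF$. Its nonnegative cone is denoted by
$\cF_+$. The next lemma is a form of the Yosida--Hewitt decomposition
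\cite{yos}. We prove the version that we need.

\begin{Lem}\label{yh}
Let $\varphi$ be a linear functional on an ideal $\cF$ with $\varphi\geq 0$ on
$\cF_+$. There exist $w:[0,T)\to[0,\infty]^p$ and a nondecreasing sequence
$F^n\in\cF_+$ with the following properties.
\begin{enumerate}
\item[{\em (i)}] $\{w_i<\infty\}=\bigcup_n\{F^n_i>0\}$ for each $i$.
\item[{\em (ii)}] For every $f\in\cF_+$,
\[\ip{w}{f}=\inf\sum_n\varphi(1_{A_n}f)\leq\varphi(f),\]
where the infimum is over all countable partitions $(A_n)$ of $[0,T)$.
\end{enumerate}
\end{Lem}
\begin{proof}
Denote the infimum by $\psi(f)$. Positivity and finite additivity give
$\sum_n\varphi(1_{A_n}f)\leq\varphi(f)$. Hence $0\leq\psi\leq\varphi$ on
$\cF_+$, and refining a partition does not increase the sum. Passing to common
refinements shows that $\psi$ is additive. It is also positively homogeneous
and monotone. For every countable partition $(E_n)$,
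\begin{equation}\label{ca}
\psi(f)=\sum_n\psi(1_{E_n}f).
\end{equation}
Here ``$\geq$'' follows from additivity and monotonicity. For ``$\leq$'', we
partition each $E_n$ so as to approach $\psi(1_{E_n}f)$ within
$2^{-n}\epsilon$, and unite these partitions.

Let $\gamma$ be the finite measure $e^{-t}dt$. By adding terms of maximizing
sequences, we obtain a nondecreasing sequence $F^n\in\cF_+$, with $F^0=0$, such
that
\[\gamma\{F_i^n>0\}\to\sup_{f\in\cF_+}\gamma\{f_i>0\}\quad\mbox{for each }i.\]
Put $D_{in}=\{F_i^n>0\}\setminus\{F_i^{n-1}>0\}$ and $D_i=\bigcup_nD_{in}$.
Every $f\in\cF_+$ has $f_i=0$ a.e.\ outside $D_i$, since otherwise $F^n+f$
would exceed the supremum for large $n$.

Let $g_{in}=1_{D_{in}}F_i^n{\bf e}_i$. By (\ref{ca}), the set function
$E\mapsto\psi(1_Eg_{in})$ is a finite measure. It is concentrated on $D_{in}$
and vanishes on null sets. We write its Radon--Nikodym density on $D_{in}$ as
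$w_iF_i^n$, which defines a finite function $w_i\geq 0$ on $D_i$. Outside $D_i$
we put $w_i=\infty$. Then (i) holds.

Uniform approximation from above and below by simple functions gives
$\psi(ug_{in})=\ip{w}{ug_{in}}$ for every bounded scalar function $u\geq 0$.
If $f\in\cF_+$, then $f_i{\bf e}_i$ vanishes outside $D_i$ and has the form
$ug_{in}$ on each set $D_{in}\cap\{k-1\leq f_i/F_i^n<k\}$, $k\geq 1$. By
(\ref{ca}), $\psi(f_i{\bf e}_i)=\ip{w}{f_i{\bf e}_i}$. Summing over $i$ proves
(ii).
\end{proof}

We shall apply the Hahn--Banach theorem in the space generated by the slacks of
constructible plans, where no interior point needs to be assumed. Define
\begin{align*}
\cF&=\{f:|f|\leq mS(y)\mbox{ for some }m>0\mbox{ and }y\in\cG\},\\
\cH&=\{h\in\cZ_a:(Bh)^+\in\cF\}.
\end{align*}

\begin{Lem}\label{ideal}
These sets have the following properties.
\begin{enumerate}
\item[{\em (i)}] $\cF$ is an ideal containing $c$. The set $\cH$ is a convex
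cone containing $\cG$, and $1_Eh\in\cH$ for all $h\in\cH$ and
$E\subseteq[0,T)$.
\item[{\em (ii)}] If $h\in\cH$, then $(Bh)^-$, $\cK h$ and $S(h)$ belong to
$\cF$.
\item[{\em (iii)}] If $h\in\cH$ and $S(h)\geq 0$, then $\ip{a}{h}\leq V_0$.
\end{enumerate}
\end{Lem}
\begin{proof}
Since $S$ is affine, for $m,m'>0$ we have
\begin{equation}\label{affine}
mS(y)+m'S(y')=(m+m')\,S\Bigl(\frac{my+m'y'}{m+m'}\Bigr).
\end{equation}
As $\cG$ is convex, $\cF$ is an ideal, and it contains $c=S(0)$. The relations
$(B(h+h'))^+\leq(Bh)^++(Bh')^+$ and $B(1_Eh)=1_EBh$ show that $\cH$ is a convex
cone, stable under multiplication by indicators. A constructible plan is a
finite sum of increments $h$, each satisfying $(Bh)^+\leq S(y)$ for some
$y\in\cG$. Thus $\cG\subseteq\cH$, and (i) is proved.

Let $h\in\cH$, and choose $\epsilon>0$ and $y\in\cG$ with
$\epsilon(Bh)^+\leq S(y)$. Then $y+\epsilon h\in\cG$, and (\ref{step}) gives
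$S(y+\epsilon h)\geq\epsilon(Bh)^-+\epsilon\cK h$. This proves (ii).

Suppose also that $S(h)\geq 0$. Fix $\delta\in(0,1)$ and an integer $n$ with
$(1-\delta)/n\leq\delta\epsilon$. Put $\lambda_k=k(1-\delta)/n$ and
$y^k=\delta y+\lambda_kh$. By convexity, $y^0\in\cG$. For $0\leq k<n$,
\[S(y^k)=\delta S(y)+\lambda_kS(h)+(1-\delta-\lambda_k)c
\geq\delta\epsilon(Bh)^+\geq B(y^{k+1}-y^k).\]
By induction $y^n\in\cG$, so $\delta\ip{a}{y}+(1-\delta)\ip{a}{h}\leq V_0$.
Letting $\delta\to 0$ proves (iii).
\end{proof}

\begin{Thm}\label{attain}
Under the standing assumptions alone, $V^*=V_0$. If this value is finite, then
{\em (EDCLP)} has an optimal solution.
\end{Thm}
\begin{proof}
By Theorem~\ref{weak}, it suffices to assume $V_0<\infty$ and to find a feasible
$w$ with $\ip{c}{w}\leq V_0$.

\emph{Step 1: a price functional.} Call a pair $(m,h)\in(0,\infty)\times\cH$
admissible for $f\in\cF$ if $f\leq mS(h)$, and assign it the value
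$m(V_0-\ip{a}{h})$. Admissible pairs exist because $\cG\subseteq\cH$. Let
$P(f)$ be the infimum of their values. By (\ref{affine}), pairs admissible for
$f$ and $f'$ combine into a pair admissible for $f+f'$, and the values add.
By Lemma~\ref{ideal}(iii), every pair admissible for $0$ has nonnegative value.
Taking $f'=-f$ therefore shows that $P(f)>-\infty$. Thus $P$ is finite,
subadditive and positively homogeneous. If $f\leq 0$, then $(m,0)$ is
admissible for every $m>0$, so $P(f)\leq 0$.

The Hahn--Banach theorem gives a linear functional $\varphi\leq P$ on $\cF$.
It is nonnegative on $\cF_+$, and $\varphi(S(h))\leq V_0-\ip{a}{h}$ for all
$h\in\cH$. Taking $h=0$ gives $\varphi(c)\leq V_0$. Replacing $h$ by
$\lambda h$ and letting $\lambda\to\infty$ gives
\begin{equation}\label{phi}
\varphi\bigl((Bh)^+\bigr)\geq\varphi\bigl((Bh)^-\bigr)+\varphi(\cK h)+\ip{a}{h}
\quad\mbox{for }h\in\cH.
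\end{equation}

\emph{Step 2: a price function.} Let $w$ and $F^n$ be given by Lemma~\ref{yh}.
Then $\ip{c}{w}\leq\varphi(c)\leq V_0$. Let $h\in\cH$, and let $(A_n)$ be a
countable partition of $[0,T)$. We apply (\ref{phi}) to $1_{A_n}h$, and use
Lemma~\ref{yh}(ii) and (\ref{tonelli}) on the right side. This gives
\[\varphi\bigl(1_{A_n}(Bh)^+\bigr)\geq
\int_{A_n}\bigl[w^{\top}(Bh)^-+h^{\top}\cK^*w+a^{\top}h\bigr]dt.\]
The three terms in brackets and $w^{\top}(Bh)^+$ are integrable on $[0,T)$, by
Lemmas~\ref{yh}(ii) and \ref{ideal}(ii) and because $h\in\cZ_a$. Summing over
$n$ and taking the infimum over partitions, we obtain
\[\ip{w}{(Bh)^+}\geq\ip{w}{(Bh)^-}+\ip{\cK^*w}{h}+\ip{a}{h}.\]
The same inequality holds for $1_Eh$, for every $E$. Hence
\begin{equation}\label{point}
w^{\top}(Bh)^+-w^{\top}(Bh)^-\geq h^{\top}(a+\cK^*w)\quad\mbox{a.e.},
\end{equation}
with all terms finite a.e.

\emph{Step 3: feasibility.} Let $x^1(t),\dots,x^N(t)$ generate $C_w(t)$ as in
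Lemma~\ref{gen}, and let $z^{\circ}\in\cZ_a$ have positive components. For
fixed $l$, put
\[E_n=\{t:x^l(t)\leq nz^{\circ}(t)\mbox{ and }(B(t)x^l(t))^+\leq nF^n(t)\}.\]
If $(B(t)x^l(t))_i>0$, then $w_i(t)<\infty$, and so $nF_i^n(t)\to\infty$ by
Lemma~\ref{yh}(i). The sets $E_n$ therefore cover $[0,T)$ up to a null set.
Since $1_{E_n}x^l\in\cH$, (\ref{point}) shows that the inequality in
(\ref{dual}) holds at $x=x^l(t)$ for a.e.\ $t$. Outside one null set it holds
for all $N$ generators, and hence on all of $C_w(t)$.
\end{proof}

\begin{Cor}
In the bounded case, suppose that $c_i\geq\delta>0$ for all $i$ and that
$V<\infty$. Then, whatever the matrix $B$, there is a nonnegative
$w\in L^1_p[0,T]$ with $B^{\top}w\geq a+\cK^*w$ and $\ip{c}{w}=V$.
\end{Cor}
\begin{proof}
The ideal $\cF$ contains all bounded functions, so $\cH=\cZ$, and
Lemma~\ref{ideal}(iii) gives $V=V_0$. The solution provided by
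Theorem~\ref{attain} satisfies $\delta\int_0^T\|w(t)\|dt\leq V$. It is thus
finite a.e., and Remark~\ref{usual} applies.
\end{proof}

\section{Self-Sustaining Plans}

By Theorem~\ref{attain}, we always have $V^*\leq V$. We now identify the
obstruction to equality. For $d\in\cZ$, put
\[I_d(t)=\{i:(Bd)_i(t)\leq(\cK d)_i(t)\},\qquad J_d(t)=\{j:d_j(t)>0\}.\]

\begin{Def}\label{selfdef}
A plan $d\in\cZ$ is \emph{self-sustaining} for $(B,K)$ if it is not zero a.e.\
and $C(t;I_d(t),J_d(t))=\{0\}$ for a.e.\ $t$.
\end{Def}

This notion does not involve $a$ or $c$. For $B\geq 0$, the condition on the
cone says that, for a.e.\ $t$ and every $j$ with $d_j(t)>0$, there is an $i$
such that
\begin{equation}\label{selfpos}
B_{ij}(t)>0\quad\mbox{and}\quad(Bd)_i(t)\leq(\cK d)_i(t).
\end{equation}
In words, each running activity needs at least one resource that the plan
itself supplies in full.

\begin{Pro}\label{exhaust}
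Suppose that $(B,K)$ has no self-sustaining plan, and let $w$ be feasible for
{\em (EDCLP)} with $\ip{c}{w}<\infty$. Then every feasible solution $z$ of
{\em (CLP)} satisfies $\ip{a}{z}+\ip{w}{S(z)}\leq\ip{c}{w}$.
\end{Pro}
\begin{proof}
Let $\cY$ be the set of feasible plans $y\leq z$ that satisfy (\ref{budget}).
It contains $0$, and we must show that it contains $z$.

Suppose that $y^n\in\cY$ increases to $y$. By dominated convergence,
$\ip{a}{y^n}\to\ip{a}{y}$ and $S(y^n)\to S(y)$ a.e. We have
$w_iS_i(y)\leq\liminf_nw_iS_i(y^n)$ a.e., including where $w_i=\infty$.
Fatou's lemma then gives $y\in\cY$.

On $\cY$ consider the bounded, strictly increasing functional
\[\Lambda(y)=\int_0^T\frac{e^{-t}\|y(t)\|}{1+\|z(t)\|}dt.\]
Starting from $y^0=0$, choose $y^{n+1}\in\cY$ with $y^{n+1}\geq y^n$ and
\[\Lambda(y^{n+1})\geq\sup\{\Lambda(y'):y'\in\cY,\ y'\geq y^n\}-2^{-n}.\]
The limit $y$ lies in $\cY$. If $y\leq y'\in\cY$, then
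$\Lambda(y')\leq\Lambda(y)+2^{-n}$ for all $n$, so $y'=y$. Thus $y$ is maximal
in $\cY$.

Put $d=z-y$ and $I(t)=\{i:S_i(y)(t)=0\}$. We claim that
\begin{equation}\label{stuck}
C(t;I(t),J_d(t))=\{0\}\quad\mbox{for a.e.\ }t.
\end{equation}
Otherwise Lemma~\ref{gen} provides a measurable selection $x(t)$ of these cones
that is nonzero on a set of positive measure. We have $x_j=0$ where $d_j=0$,
and $(Bx)_i\leq 0$ where $S_i(y)=0$. Hence, for some $n$, the set
\[E=\{t:x(t)\neq 0,\ x(t)\leq nd(t),\ B(t)x(t)\leq nS(y)(t)\}\]
has positive measure. The plan $h=1_Ex/n$ satisfies $h\leq d$ and
$Bh\leq S(y)$. By Theorem~\ref{weak}, $y+h\in\cY$, which contradicts
maximality. This proves (\ref{stuck}).

For $i\in I(t)$ we have
\[(\cK d-Bd)_i(t)=S_i(z)(t)-S_i(y)(t)=S_i(z)(t)\geq 0.\]
Thus $I(t)\subseteq I_d(t)$, and (\ref{stuck}) gives
$C(t;I_d(t),J_d(t))=\{0\}$ a.e. Since there is no self-sustaining plan, $d=0$.
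Therefore $z=y\in\cY$.
\end{proof}

Self-sustaining plans can be excluded by means of a scalar inequality. For
$J\neq\emptyset$, let
\[m(t;I,J)=\min\Bigl\{\sum_{i\in I}(B(t)x)_i^+:x\geq 0,\ \|x\|=1,\
x_j=0\mbox{ for }j\notin J\Bigr\}.\]
This number depends continuously on $B(t)$, and it is positive exactly when
$C(t;I,J)=\{0\}$. Let $\beta(t)$ be the smallest positive number among the
$m(t;I,J)$, with $\beta(t)=\infty$ if there is none. Its reciprocal is a
constant of the kind introduced by Hoffman \cite{hof}. If $B(t)\geq 0$, then
$m(t;I,J)=\min_{j\in J}\sum_{i\in I}B_{ij}(t)$, so \emph{$\beta(t)$ is the
smallest positive entry of $B(t)$}.

\begin{Lem}\label{compare}
If $d$ is self-sustaining, then $\beta(t)\|d(t)\|\leq\|(\cK d)(t)\|$ for
a.e.\ $t$.
\end{Lem}
\begin{proof}
We may assume $d(t)\neq 0$. Then $m(t;I_d(t),J_d(t))$ is positive, and so it is
at least $\beta(t)$. Testing the minimum with $x=d(t)/\|d(t)\|$ gives
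\[\beta(t)\|d(t)\|\leq\sum_{i\in I_d(t)}(Bd)_i^+(t)
\leq\sum_{i\in I_d(t)}(\cK d)_i(t).\qedhere\]
\end{proof}

For $T<\infty$ and $\nu>0$, we say that $B$ satisfies condition $(U_{\nu})$ if
$u=0$ is the only nonnegative function in $L^{\infty}[0,T]$ such that
\begin{equation}\label{scalarineq}
\beta(t)u(t)\leq\nu\int_0^tu(s)ds\quad\mbox{a.e.}
\end{equation}

\begin{Pro}\label{nagumo}
Each of the following conditions implies $(U_{\nu})$.
\begin{enumerate}
\item[{\em (i)}] For every $t_0\in[0,T)$ there is $t_1\in(t_0,T]$ such that
\[\liminf_{\lambda\to\infty}\Bigl[\int_{t_0}^{t_1}
\min\Bigl\{\frac{\nu}{\beta(t)},\lambda\Bigr\}dt-\log\lambda\Bigr]=-\infty.\]
\item[{\em (ii)}] $\displaystyle\limsup_{\epsilon\to 0+}\,
\epsilon^{-1}\mu\{t:\beta(t)<\epsilon\}<1/\nu$.
\end{enumerate}
\end{Pro}
\begin{proof}
Assume (i), and let $u$ be a nonzero solution of (\ref{scalarineq}) with
$0\leq u\leq M$. Put $U(t)=\int_0^tu(s)ds$ and $t_0=\max\{t:U(t)=0\}<T$, and
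take the corresponding $t_1$. Then $U(t_1)>0$, and for every $\lambda>0$,
\[\log\Bigl(1+\frac{\lambda U(t_1)}{M}\Bigr)
=\int_{t_0}^{t_1}\frac{u(t)}{U(t)+M/\lambda}dt
\leq\int_{t_0}^{t_1}\min\Bigl\{\frac{\nu}{\beta(t)},\lambda\Bigr\}dt.\]
The bracket in (i) is therefore at least $\log(U(t_1)/M)$, a contradiction.

Under (ii), there is $\theta\in(0,1)$ with $\mu\{\nu/\beta>r\}\leq\theta/r$ for
all large $r$. Hence
\[\int_0^T\min\{\nu/\beta(t),\lambda\}dt=\int_0^{\lambda}\mu\{\nu/\beta>r\}dr
\leq\theta\log\lambda+O(1),\]
and (i) holds.
\end{proof}

\section{Strong Duality Theorem}

We first record the standard compactness argument for the primal problem.

\begin{Pro}\label{primal}
If some $\bar z\in\cZ_a$ dominates every feasible plan, then $V<\infty$ and
{\em (CLP)} has an optimal solution. This applies in the bounded case if there
is $\sigma>0$ with $\sum_iB_{ij}\geq\sigma$ for all $j$.
\end{Pro}
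\begin{proof}
We have $V\leq\ip{|a|}{\bar z}<\infty$. A maximizing sequence is bounded in the
$L^2$ space of the measure $e^{-t}(1+\|\bar z(t)\|)^{-2}dt$. By weak
compactness and Mazur's lemma, some convex combinations $z^n$ of its tails
converge in that space, and along a subsequence they converge a.e.\ to a plan
$z\leq\bar z$. The $z^n$ are feasible and maximizing. Dominated convergence
gives $\cK z^n\to\cK z$ a.e.\ and $\ip{a}{z^n}\to\ip{a}{z}$, so $z$ is optimal.

In the bounded case, let $\zeta$ bound the $c_i$ and let $\nu$ bound the column
sums of $K$. Adding the constraints gives
$\sigma\|z(t)\|\leq p\zeta+\nu\int_0^t\|z(s)\|ds$. By Gronwall's lemma, every
feasible plan satisfies
\begin{equation}\label{zbound}
\|z(t)\|\leq\frac{p\zeta}{\sigma}e^{\nu t/\sigma},
\end{equation}
which provides $\bar z$.
\end{proof}

For a function $\chi:[0,T)\to\{0,1\}^q$, the \emph{restriction}
$(B^{\chi},K^{\chi})$ is defined by
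\[B^{\chi}_{ij}(t)=B_{ij}(t)\chi_j(t),\qquad
K^{\chi}_{ij}(t,s)=K_{ij}(t,s)\chi_j(s).\]
It deletes activity $j$ from the constraints at the times when $\chi_j=0$.
The choice $\chi_j\equiv 1$ gives $(B,K)$ itself.

\begin{Thm}[Strong Duality Theorem]\label{main}
Let $T$, $B$, $K$ and $\cZ$ be as in Section~{\em 2}. The following statements
are equivalent.
\begin{enumerate}
\item[{\em (a)}] The pair $(B,K)$ has no self-sustaining plan.
\item[{\em (b)}] For every $a$, every $c\geq 0$ and every restriction of
$(B,K)$, the problems {\em (CLP)} and {\em (EDCLP)} have the same value.
\end{enumerate}
More precisely, we have the following alternative.
\begin{itemize}
\item If {\em (a)} holds and $V<\infty$, then {\em (EDCLP)} has an optimal
solution $w^*$ with $\ip{c}{w^*}=V$. Each $w_i^*$ is finite a.e.\ on
$\{c_i>0\}$, and every primal optimal solution $z^*$ satisfies
$\ip{w^*}{S(z^*)}=0$.
\item If {\em (a)} fails, then $V>0=V^*$ for some $\chi$, $a$ and $c\geq 0$.
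In the bounded case, $a$ and $c$ can be taken bounded. If $B\geq 0$, the same
holds with $(B,K^{\chi})$ in place of $(B^{\chi},K^{\chi})$.
\end{itemize}
\end{Thm}
\begin{proof}
Assume (a). Theorem~\ref{attain} gives $V^*=V_0\leq V$, and
Proposition~\ref{exhaust} gives $V\leq V^*$. If the common value is finite, it
is attained at some $w^*$ by Theorem~\ref{attain}. The finiteness of $w_i^*$ on
$\{c_i>0\}$ follows from $\ip{c}{w^*}<\infty$, and $\ip{w^*}{S(z^*)}=0$ follows
from Proposition~\ref{exhaust}.

To obtain (b), we check that restrictions inherit (a). Let $d$ be
self-sustaining for $(B^{\chi},K^{\chi})$. If $d_j(t)>0$ and $\chi_j(t)=0$, then
$B^{\chi}(t){\bf e}_j=0$, so ${\bf e}_j$ lies in the cone of
Definition~\ref{selfdef}. Hence $\chi_j=1$ a.e.\ on $\{d_j>0\}$. The sets $I_d$
and $J_d$, and the cone, are then the same for $(B,K)$ as for the restriction.
Thus $d$ is self-sustaining for $(B,K)$, contrary to (a).

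Conversely, let $d$ be self-sustaining for $(B,K)$. Define
\[\chi_j=1_{\{d_j>0\}},\qquad a_j(t)=\frac{\chi_j(t)e^{-t}}{1+d_j(t)},\qquad
c=(Bd-\cK d)^+.\]
In the bounded case these functions are bounded. The restriction does not
change $Bd$ or $\cK d$, and $0<\ip{a}{d}<\infty$. So $d$ is feasible for the
restricted problem, and $V>0$.

Let $w_i(t)=\infty$ for $i\in I_d(t)$, and let $w_i(t)=0$ otherwise. Since
$c_i(t)=0$ for $i\in I_d(t)$, we have $\ip{c}{w}=0$. Let $x$ belong to the cone
$C_w(t)$ formed with $B^{\chi}$. The vector $(\chi_j(t)x_j)_j$ lies in the cone
$C(t;I_d(t),J_d(t))$ formed with $B$, which is $\{0\}$ for a.e.\ $t$. Thus $x$
is supported on those $j$ with $\chi_j(t)=0$. For such $j$, the number $a_j(t)$
and the $j$th columns of $B^{\chi}(t)$ and $K^{\chi}(\cdot,t)$ all vanish.
Both sides of (\ref{dual}) are therefore zero. Hence $w$ is feasible and
$V^*=0$, so (b) fails.

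Finally, let $B\geq 0$ and use the same $a$, $c$, $d$ and $w$ with
$(B,K^{\chi})$. We verify the constraint in Remark~\ref{usual}. If
$\chi_j(t)=1$, then $(B^{\top}w)_j(t)=\infty$ by (\ref{selfpos}). If
$\chi_j(t)=0$, then the right side of the $j$th constraint is zero. So $w$ is
again feasible.
\end{proof}

In the bounded case with $B\geq 0$, this gives the exact replacement for
(\ref{gap}).

\begin{Thm}\label{scalar}
Consider the bounded case, and fix $B$ and $\nu>0$.
\begin{enumerate}
\item[{\em (i)}] Suppose that $(U_{\nu})$ holds. Then $V=V^*$ for all bounded
$a$, $c\geq 0$ and $K\geq 0$ with $\sum_iK_{ij}\leq\nu$ for every $j$, and the
dual value is attained when finite. If also the column sums of $B$ are bounded
below by a positive constant, then {\em (CLP)} and {\em (EDCLP)} have optimal
solutions $z^*$ and $w^*$, and
\[\int_0^Ta^{\top}(t)z^*(t)dt=\int_0^Tc^{\top}(t)w^*(t)dt.\]
\item[{\em (ii)}] Suppose that $B\geq 0$ and that $(U_{\nu})$ fails. Then there
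are such $a$, $c$ and $K$ with $V>0=V^*$.
\end{enumerate}
\end{Thm}
\begin{proof}
If $d$ were self-sustaining, Lemma~\ref{compare} would make $u(t)=\|d(t)\|$ a
nonzero bounded solution of (\ref{scalarineq}). Thus (i) follows from
Theorem~\ref{main} and Proposition~\ref{primal}.

For (ii), let $u\geq 0$ be a nonzero bounded solution of (\ref{scalarineq}).
It vanishes where $\beta=\infty$. Where $\beta(t)<\infty$, let $(i(t),j(t))$ be
the lexicographically first pair with $B_{ij}(t)=\beta(t)$. Elsewhere let it be
$(1,1)$. Put $d(t)=u(t){\bf e}_{j(t)}$, and let $K_{ij}(t,s)$ equal $\nu$ if
$i=i(t)$ and $0$ otherwise. For a.e.\ $t$ with $u(t)>0$,
\[(Bd)_{i(t)}(t)=\beta(t)u(t)\leq\nu\int_0^tu(s)ds=(\cK d)_{i(t)}(t).\]
By (\ref{selfpos}), $d$ is self-sustaining. The last assertion of
Theorem~\ref{main} now gives the required data, since the column sums of
$K^{\chi}$ are at most $\nu$.
\end{proof}

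Under (\ref{gap}), Levinson's truncation (\cite{lev}; see also
\cite[Section 3]{wu}) returns us to the problem (DCLP). We include the argument
to show that Wu's theorem is a special case.

\begin{Cor}\label{wucor}
In the bounded case, suppose that the column sums of $B$ are positive and that
$(\ref{gap})$ holds. Let $\tau$ bound the $|a_j|$, and let $\nu$ bound the
column sums of $K$. Then {\em (CLP)} and {\em (DCLP)} have optimal solutions
$z^*$ and $w^*$ with equal objective values, such that $z^*$ satisfies
$(\ref{zbound})$ and
\[w_i^*(t)\leq\rho(t):=\frac{\tau}{\sigma}e^{\nu(T-t)/\sigma}.\]
\end{Cor}
\begin{proof}
Here $B\geq 0$, $\beta\geq\sigma$ and $\sum_iB_{ij}\geq\sigma$. By
Proposition~\ref{nagumo}(ii) and Theorem~\ref{scalar}, (CLP) and (EDCLP) have
optimal solutions $z^*$ and $w$ with equal values. Put
$w_i^*=\min\{w_i,\rho\}$, and fix $j$ and $t$ outside a null set. If
$B_{ij}(t)>0$ and $w_i(t)>\rho(t)$ for some $i$, then
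\[(B^{\top}w^*)_j(t)\geq\sigma\rho(t)=\tau+\nu\int_t^T\rho(s)ds
\geq a_j(t)+(\cK^*w^*)_j(t).\]
Otherwise $(B^{\top}w^*)_j(t)=(B^{\top}w)_j(t)$, and the constraint for $w^*$
follows from $\cK^*w^*\leq\cK^*w$. So $w^*$ is feasible. It is optimal because
$\ip{c}{w^*}\leq\ip{c}{w}$.
\end{proof}

When the hypotheses hold at every $t$, the versions in \cite{wu} with
constraints at every $t$ follow as they do there, by setting $z^*=0$ and
$w_i^*=\rho$ on a null set. The next corollary allows an infinite horizon and
weakly singular kernels, with no discounting or transversality condition.
Its hypothesis on $\beta$ holds for every constant matrix $B$.

\begin{Cor}
Let $T=\infty$, and let $\cZ$ consist of the nonnegative functions that are
integrable on bounded intervals. Assume the following:
\begin{itemize}
\item $\beta$ is bounded away from zero on each bounded interval;
\item $\sum_iK_{ij}(t,s)\leq k(t-s)$ for all $j$, where $k\geq 0$ is integrable
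on bounded intervals.
\end{itemize}
Then $V=V^*$ for all $a$ and $c\geq 0$, and the dual value is attained when
finite.
\end{Cor}
\begin{proof}
For $z\in\cZ$, the function $\cK z$ is integrable on bounded intervals, so
$\cZ$ has the properties required in Section 2. Suppose that $d$ is
self-sustaining. Put $U(t)=\int_0^t\|d(s)\|ds$ and $t_0=\max\{t:U(t)=0\}$, and
let $\beta\geq\sigma>0$ on $[t_0,t_0+1]$. Integrating the inequality of
Lemma~\ref{compare} gives
\[\sigma U(t_0+\delta)\leq U(t_0+\delta)\int_0^{\delta}k(s)ds
\quad\mbox{for }0<\delta\leq 1.\]
Since $U(t_0+\delta)>0$, this is impossible for small $\delta$.
Theorem~\ref{main} therefore applies.
\end{proof}

We close with three examples in the bounded case, all with $T=1$.

\begin{Ex}[The threshold is sharp]\label{ex1}
For $0<\theta\leq 1$, maximize $\int_0^1z(t)dt$ subject to
\[0\leq z(t)\leq 1+t,\qquad tz(t)\leq(1-\theta)t+\theta\int_0^tz(s)ds.\]
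Here $B(t)=(1,t)^{\top}$, $\beta(t)=t$ and $\nu=\theta$. All hypotheses of Wu's
theorem hold except (\ref{gap}), and Proposition~\ref{nagumo}(ii) applies
exactly when $\theta<1$.

The feasible plan $z^*=1$ is optimal, so $V=1$. Indeed, for $\theta<1$ the
second constraint gives
$\|z\|_{\infty}\leq 1-\theta+\theta\|z\|_{\infty}$. For $\theta=1$ it says that
the average $t^{-1}\int_0^tz(s)ds$ is nonincreasing and dominates $z(t)$. This
average is at most $1+t/2$, and so it is at most $1$.

The dual constraint is $w_1(t)+tw_2(t)\geq 1+\theta\int_t^1w_2(s)ds$, and
\[w^*(t)=(0,t^{-1-\theta})\]
satisfies it with equality. For $\theta<1$ its objective value is $1$, so it is
optimal. No integrable feasible $w$ has objective value $1$. To see this,
integrate the constraint to get $\ip{c}{w}\geq 1+\int_0^1tw_1(t)dt$. The value
$1$ would force $w_1=0$, and then $w_2\geq 1/t$.

For $\theta=1$, the objective value of $w^*$ is $0$, so $V^*=0<V$. Thus the
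strict inequality in Proposition~\ref{nagumo}(ii) cannot be relaxed. Moreover,
$S_1(z^*)=t$, so every $w\geq 0$ with $\ip{w}{S(z^*)}=0$ has $w_1=0$ and
$\ip{c}{w}=0$. At the threshold, therefore, no class of measurable dual
variables gives both equal values and complementary slackness.
\end{Ex}

\begin{Ex}[Infinite prices are needed]
Maximize $\int_0^1z_2(t)dt$ over $z\geq 0$ subject to
\[z_1(t)\leq 0,\qquad(1-t)z_2(t)\leq\int_0^tz_1(s)ds,\qquad z_2(t)\leq 1.\]
Here $V=0$ and $\beta(t)=1-t$, and Proposition~\ref{nagumo}(i) applies with any
$t_1\in(t_0,1)$. The dual objective is $\int_0^1w_3(t)dt$, and the constraints
are $w_1(t)\geq\int_t^1w_2(s)ds$ and $(1-t)w_2(t)+w_3(t)\geq 1$. The function
$(\infty,1/(1-t),0)$ is optimal. Every optimal solution has $w_3=0$, hence
$w_2\geq 1/(1-t)$, and hence $w_1=\infty$ a.e.
\end{Ex}

\begin{Ex}[The classical cancellation can fail]\label{ex3}
Let $p=q=1$, put $L=1-\log t$, and take $a=1$, $K=1$, $B=t(L+1)/L$ and $c=t/L$.
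Since $1/\beta=1/t-1/(t(L+1))$, for $\lambda>1$ we have
\[\int_0^1\min\{1/\beta,\lambda\}dt\leq 1+\int_{1/\lambda}^1\frac{dt}{\beta}
=1+\log\lambda-\log\frac{2+\log\lambda}{2}.\]
So condition (i) of Proposition~\ref{nagumo} holds with $\nu=1$, although
condition (ii) does not. The functions $z^*=1$ and $w^*=2L/(t^2(L+1)^2)$ satisfy
their constraints with equality, and both have objective value $1$. By
Theorem~\ref{scalar} they are optimal. Nevertheless
$\ip{w^*}{Bz^*}=\ip{w^*}{\cK z^*}=\infty$.
\end{Ex}

\end{document}
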